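\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}

\title{\Large Risk-Aware Multi-Agent Reinforcement Learning with Random Costs Hidden from the Controller: Nearly Tight Memory and Time Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed multi-agent reinforcement learning, a remote controller observes states and actions, while costs remain local to the agents. Suppose that the costs are random and that the objective is the conditional value-at-risk (CVaR) of the discounted team cost. The controller then cannot track the cost incurred so far, and the usual state augmentation is unavailable. We determine how the complexity of this problem depends on the accuracy. For finite models with costs in $[0,1]$, effective horizon $H$ and risk level $y$, we construct a randomized controller within an additive $\eps$ of the best policy based on state-action histories. It uses $O(\log H+\Gamma)$ bits of memory, where $\Gamma=\eps^{-1/2}\log^6\frac{2}{\eps y}$. It is computed in time $e^{O(\Gamma)}$ times a polynomial in $H$ and the model size. For every fixed rational $y<1$, the power $1/2$ is optimal: unconditionally for memory, and under the Exponential Time Hypothesis for time. Approximating the optimal value to inverse-polynomial accuracy is PSPACE-hard. We also show that agents on any connected graph can learn such a controller from polynomially many visits to each state-action pair.
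\end{abstract}

\section{Introduction}\label{sec:intro}

Many networked systems are operated by a controller that sees the state of the system but not the costs that its decisions impose on individual agents. QD-learning \cite{kar} was designed for this situation. Agents observe random local costs, exchange messages with their neighbors, and learn a policy that minimizes the expected discounted team cost. Hiding the realized costs from the controller loses nothing there, because an optimal policy needs only the current state.

An expectation gives little weight to rare and expensive outcomes. Al Maruf et al.\ \cite{maruf} therefore posed the same problem with the conditional value-at-risk (CVaR) \cite{ru} as the objective, minimized over policies that depend on the history of states and actions. They augmented the state with a risk level, following \cite{chow}, and studied consensus of the agents' value functions. Two questions remain. First, they do not show that the consensus value is optimal, and the risk-level decomposition is now known to fail for policy optimization \cite{hau}. Second, they replace the random costs of \cite{kar} by deterministic ones.

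The second restriction changes the nature of the problem. If costs are deterministic or observed, the accumulated cost is a sufficient addition to the state and time \cite{bo}. Rounding it gives an $\eps$-optimal controller with $O(\log(H/\eps))$ bits of memory, in time polynomial in the model size, the effective horizon $H$ and $1/\eps$. Such augmentations underlie recent learning algorithms for CVaR \cite{wks,muni}. Recent distributed work treats static optimization with local CVaR objectives \cite{whxj}. When costs are random and hidden, the controller knows only the \emph{law} of the accumulated cost. Dynamic programming on such laws is exact \cite{br}, but its state space is infinite-dimensional. Hardness results for partially observed problems \cite{pt} do not settle the matter, since the only hidden quantity here is a sum that has no effect on the dynamics.

The closest approximation results that we know are those of Li and Deshpande \cite{ld} and Li and Yuan \cite{ly}. They choose a fixed set, such as a path, from $n$ items with independent random weights, and optimize a bounded utility of the total weight to additive error $\eps$ in time $n^{\mathrm{poly}(1/\eps)}$. Their utilities and feasible sets differ from ours. For CVaR, we allow feedback from random transitions, remove $\eps$ from the degree of the polynomial, and prove a nearly matching lower bound.

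Consider a finite model with costs in $[0,1]$ and risk level $y$, and put $\Gamma=\eps^{-1/2}\log^6\frac{2}{\eps y}$. Our contributions are the following.
\begin{itemize}
\item We construct a randomized controller with additive error $\eps$ and $O(\log H+\Gamma)$ bits of memory, in time $e^{O(\Gamma)}$ times a polynomial in $H$ and the model size (Theorem~\ref{thm:plan}). The exponent does not depend on $H$, although the total cost ranges over $[0,H]$.
\item We give a distributed algorithm that learns such a controller from polynomially many visits to each state-action pair. The local costs may be arbitrarily dependent across agents (Theorem~\ref{thm:learn}).
\item For every fixed rational $y<1$, we prove that some models require $\Omega(\eps^{-1/2})$ bits of memory, and that inverse-polynomial accuracy is PSPACE-hard. Under the Exponential Time Hypothesis (ETH), our exponent is optimal up to logarithmic factors (Theorem~\ref{thm:lower}).
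\end{itemize}

The main step is a short summary of a law that can be updated under convolution. We split the CVaR loss into frequency bands. Up to logarithmic factors, frequencies below $k$ can be tracked with $k$ bits, because the characteristic function is sparse. Frequencies above $k$ can be tracked to error $1/k^2$ by remembering $k$ short intervals of large mass at each scale. The construction borrows polygonal approximation of convex functions \cite{bronshtein}, the merging scheme of Bentley and Saxe \cite{bs}, and the frequent-items algorithm of Misra and Gries \cite{mg}. Fourier sparsity was used for sums of integer variables in \cite{dks}.

Sec.~\ref{sec:setup} states the problem. Sec.~\ref{sec:summary} builds the summary, and Sec.~\ref{sec:bellman} builds a Bellman operator on it. Sec.~\ref{sec:algo} gives the learning algorithm, Sec.~\ref{sec:lower} proves the lower bounds, and Sec.~\ref{sec:conclusion} concludes.

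\section{Setup and Problem Formulation}\label{sec:setup}

This section describes the model and collects the tools that we use. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

\subsection{Setup}

There are $N$ agents on a connected undirected graph. The state and action sets $\cS$ and $\cA$ are finite, and the initial state $s_0$ is given. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. At time $t$ the controller chooses $a_t$, and $s_{t+1}\sim P(\cdot|s_t,a_t)$. A vector $(c_{1,t},\dots,c_{N,t})\in[0,1]^N$ is then drawn afresh from a law that depends on $(s_t,a_t,s_{t+1})$. States and actions are public, while $c_{i,t}$ is seen only by agent $i$. The team cost and its discounted sum are
\[
c_t=\frac1N\sum_{i=1}^N c_{i,t},\qquad C=\sum_{t\ge0}\gamma^tc_t .
\]

Let $\Pi$ be the set of policies that choose $a_t$, possibly at random, from $(s_0,a_0,\dots,s_t)$. These are the histories used in \cite{maruf}. Under any such policy, the costs $c_t$ are conditionally independent given all states, actions and random choices of the policy.

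A \emph{controller with $m$ bits} has a memory variable $x_t$ with at most $2^m$ values. It draws $a_t$ from a law determined by $(t,s_t,x_t)$, and $x_{t+1}$ from a law determined by $(t,x_t,s_t,a_t,s_{t+1})$. Its fixed lookup tables are not counted as memory.

The model $\cM$ consists of $P$, $\gamma$ and the laws of the team cost. In computational statements these laws have finite support, all data are rational, and $|\cM|$ is the length of the whole input.

\subsection{Conditional Value-at-Risk}

For a random variable $Y$, write $\ell_Y(u)=\E(Y-u)_+$. For bounded $Y$ and $y\in(0,1]$,
\begin{equation}\label{eq:cvar}
\CVaR_y(Y)=\min_z\{z+\ell_Y(z)/y\},
\end{equation}
and $z$ is a minimizer if $\Prob(Y>z)\le y\le\Prob(Y\ge z)$ \cite{ru}. Let $q_Y(p)=\min\{z:\Prob(Y>z)\le p\}$ and $G_Y(p)=\int_0^pq_Y$. Since $q_Y$ is nonincreasing,
\begin{equation}\label{eq:dual}
\ell_Y(u)=\max_{0\le p\le1}\{G_Y(p)-pu\}.
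\end{equation}

Let $\varphi_Y(\omega)=\E e^{i\omega Y}$. We have $x_+=(x+|x|)/2$ and $|x|=\frac2\pi\int_0^\infty(1-\cos\omega x)\omega^{-2}d\omega$. Hence, for centered $Y$ and $Y'$,
\begin{equation}\label{eq:fourier}
d(Y,Y'):=\sup_u|\ell_Y(u)-\ell_{Y'}(u)|\le\frac1\pi\int_0^\infty\frac{|\varphi_Y(\omega)-\varphi_{Y'}(\omega)|}{\omega^2}\,d\omega .
\end{equation}

\subsection{Sums of Independent Costs}

Call $Z$ \emph{admissible} if it is a finite sum of independent centered variables $X_j$ with $|X_j|\le1$. We use two classical bounds.

\begin{prop}[Bennett, see \cite{blm}; Feller \cite{feller}]\label{prop:tails}
Let $Z$ be admissible with variance $\sigma^2$.
\begin{enumerate}
\item[(a)] For $|\lambda|\le1$, $\E e^{\lambda Z}\le\exp\big(\sigma^2(\lambda^2/2+|\lambda|^3)\big)$.
\item[(b)] If $\sigma$ exceeds an absolute constant and $0\le x\le2\sigma^{1/3}$, then $\Prob(Z>x\sigma)=\Omega\big(e^{-x^2/2}/(1+x)\big)$.
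\end{enumerate}
\end{prop}

We will combine (a) with $\ell_Z(u)\le\lambda^{-1}\E e^{\lambda(Z-u)}$ for $\lambda>0$. The next lemma uses Esseen's argument for concentration functions \cite{esseen}.

\begin{lemma}\label{lem:esseen}
Let $Z=\sum_jX_j$ be admissible with variance $\sigma^2>0$, and let $g=\sum_j(1-|\varphi_{X_j}|^2)$. Then $|\varphi_Z|\le e^{-g/2}$, and $\sqrt g$ is $\sigma$-Lipschitz. Moreover, $\int_Ie^{-\beta g}=O(1/(\sigma\sqrt\beta))$ for every $\beta>0$ and every interval $I$ of length one.
\end{lemma}

\begin{proof}
The first claim follows from $x\le e^{x-1}$. Let $D_j$ be the difference of two independent copies of $X_j$. Then $g(\omega)=\sum_j\E[2\sin^2(\omega D_j/2)]$ and $\sum_j\E D_j^2=2\sigma^2$. The triangle inequality in $L^2$ gives the second claim.

The measure $\rho(dx)=\sum_jx^2\Prob(D_j\in dx)/(2\sigma^2)$ is a probability on $[-2,2]\setminus\{0\}$, and
\[
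g(\omega)=2\sigma^2\!\int\frac{1-\cos\omega x}{x^2}\,\rho(dx)\ge\frac{4\sigma^2}{\pi^2}\int\mathrm{dist}\Big(\omega,\frac{2\pi}{x}\mathbb Z\Big)^2\rho(dx).
\]
Apply Jensen's inequality to $e^{-\beta g}$ and integrate over $I$. Each lattice has spacing at least $\pi$. For fixed $x$, the integral is therefore at most two Gaussian integrals, each $O(1/(\sigma\sqrt\beta))$.
\end{proof}

\subsection{Problem Formulation}

Write $V^\pi=\CVaR_y(C)$ under the policy $\pi$. Our target is
\begin{equation}\label{eq:problem}
V^*=\inf_{\pi\in\Pi}V^\pi .
\end{equation}
A policy is \emph{$\eps$-optimal} if $V^\pi\le V^*+\eps$. We ask how much memory such a policy needs, how long it takes to compute, and whether the agents can learn it.

\section{Summary Construction}\label{sec:summary}

In this section, we summarize the law of a sum whose terms arrive one at a time. Assume that $\eps$ is below a small absolute constant. Let $\delta=2^{-L}$ be the largest power of two not exceeding $\eps y$. Let $k$ be the smallest power of two with $k\ge\sqrt{L/\eps}$, and set
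\[
K=\delta^{-12},\qquad b=\delta^{40}.
\]
Note that $k\le1/\delta$.

A \emph{packet} is an admissible variable of variance at most one. Fix a finite family $\cP$ of packet laws, given as rational probability vectors on a common uniform grid. A \emph{summary} is a deterministic finite automaton that reads at most $K$ laws from $\cP$. The \emph{sum} of an input sequence is the sum of independent variables with these laws. Two sums $Z,Z'$ \emph{collide} if their sequences lead to the same state.

Each summary below can be built in time polynomial in $1/\delta$, the size of $\cP$, and the stated bound on its number of states. The first one handles sums of small variance.

\begin{lemma}[Small variance]\label{lem:convex}
There are a summary with $e^{O(kL^5)}$ states and a number $\eta=O(k^{-2}L^{-3})$ such that colliding sums satisfy $\ell_{(1-\eta)Z'}\le\ell_Z+O(\delta)$ everywhere.
\end{lemma}

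\begin{proof}
Put $\theta=1/(kL^2)$. We first attach a label to every centered $Y$ of variance at most $K$. Write $q=q_Y$ and $G=G_Y$. Since $G(p)=\int_0^pq=-\int_p^1q$,
\begin{equation}\label{eq:G}
G(p)\ge\min(p,1-p)\,|q(p)| .
\end{equation}
Place knots at $0$ and $1$, and at all points of $[b,1-b]$ of the forms
\[
b(1+\theta)^j,\qquad1-b(1+\theta)^j,\qquad\Prob\big(Y>\pm b(1+\theta)^j\big),\qquad j=0,1,\dots
\]
By Chebyshev's inequality there are $O(L/\theta)$ knots. Let $\widetilde G\le G$ be the linear interpolant of the concave function $G$ at the knots. It is $\sqrt{K/b}$-Lipschitz.

Suppose that $p\in(b,1-b)$ lies strictly between two consecutive knots. Their distance is at most $\theta\min(p,1-p)$, and the oscillation of $q$ between them is at most $\theta|q(p)|+2b$. The interpolation error is at most the product of these two numbers. By \eqref{eq:G}, it is at most $\theta^2G(p)+2b$. Outside $(b,1-b)$ we have $G\le\sqrt{Kb}$ by the Cauchy--Schwarz inequality. Thus
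\[
(1-\theta^2)G-2\sqrt{Kb}\le\widetilde G\le G .
\]
The label of $Y$ is the list of vertices of $\widetilde G$, with both coordinates rounded down to multiples of $b$. It has $O(kL^4)$ bits. Interpolants with the same label differ by at most $b+\sqrt{Kb}$.

Write $Y\preceq_\alpha Y'$ if $\ell_Y\le\ell_{Y'}+\alpha$ everywhere. By \eqref{eq:dual}, equal labels imply $(1-\theta^2)Y\preceq_\alpha Y'$ and $(1-\theta^2)Y'\preceq_\alpha Y$, with $\alpha=4\sqrt{Kb}$. Slacks add when such relations are chained, and when independent variables are summed on both sides. Multiplying both sides by a number in $(0,1]$ does not increase the slack.

Let $\mathcal D_0$ contain one law from $\cP$ for each label that occurs. Let $\mathcal D_{j+1}$ contain one convolution of two members of $\mathcal D_j$ for each label that occurs among such convolutions. We use levels $j<J:=1+\log_2K$. Members of $\mathcal D_j$ are sums of $2^j$ packets, so their labels are defined.

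The summary stores at most one member of each $\mathcal D_j$ and works as a binary counter. A new packet is replaced by its representative in $\mathcal D_0$. Two laws at level $j$ are replaced by the representative of their convolution at level $j+1$. This takes $O(JkL^4)=O(kL^5)$ bits.

By induction, a stored law $R$ at level $j$ and the sum $Y$ of the packets it replaces satisfy $(1-\theta^2)^{j+1}Y\preceq R$ and $(1-\theta^2)^{j+1}R\preceq Y$, with slack $(2^{j+1}-1)\alpha$. Since $G\ge0$ for centered variables, the factor can be lowered to $(1-\theta^2)^J$. Sum over the levels and chain through the stored laws. For colliding sums this gives $(1-\theta^2)^{2J}Z'\preceq_{4K\alpha}Z$. Finally, $K\alpha=O(\delta)$ and $\eta:=1-(1-\theta^2)^{2J}\le2J\theta^2$.
\end{proof}

The error caused by the factor $1-\eta$ grows with the standard deviation of the sum. The next two summaries remove this dependence.

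\begin{lemma}[Low frequencies]\label{lem:low}
There is a summary with $e^{O(kL^4)}$ states such that colliding sums satisfy $d(Z+W/k,Z'+W/k)=O(\delta)$, where $W$ is an independent standard normal variable.
\end{lemma}

\begin{proof}
We first show that, for admissible $Y$ of variance $\sigma^2\le K$, the function $\varphi_Y$ can be described on $[0,kL]$ to uniform error $b$ with $O(kL^4)$ bits. Let $s$ be the smallest power of two with $s\ge\max(1,\sigma)$. Cut $[0,kL]$ into intervals of length $1/s$. Call an interval significant if $|\varphi_Y|>b$ somewhere on it.

By Lemma~\ref{lem:esseen}, $g\le A:=(\sqrt{2\ln(1/b)}+1)^2=O(L)$ throughout each significant interval. Taking $\beta=1/A$ in that lemma bounds their total length by $O(kL^{3/2}/\sigma)$. Thus there are $O(kL^{3/2})$ of them if $\sigma\ge1$. If $\sigma<1$, there are only $kL$ intervals in all.

By Proposition~\ref{prop:tails}(a), $|\varphi_Y|\le e^{3/2}$ on the complex strip $|\mathrm{Im}\,\omega|\le1/s$. Expand $\varphi_Y$ in powers of $s(\omega-\omega_0)$, where $\omega_0$ is the midpoint of an interval. Cauchy's estimates bound the coefficients by $e^{3/2}$, and $|s(\omega-\omega_0)|\le1/2$ on the interval. So $O(L)$ coefficients of $O(L)$ bits each give error $b$. We record $s$, the significant intervals and these coefficients, and use zero elsewhere. This is the required description.

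We now build layers of states. Layer zero consists of the point mass at zero. The candidates for layer $j$ are the convolutions of a law in layer $j-1$ with a law in $\cP$. Measure the distance between laws by $\max_{[0,kL]}|\varphi_Y-\varphi_{Y'}|$. It can be computed to error $b$ on a grid, since the functions are $\sqrt K$-Lipschitz.

Scan the candidates, and keep one if its computed distance from every law already kept exceeds $3b$. Kept laws are more than $2b$ apart, so they have different descriptions. Every candidate is within $4b$ of a kept law, and this defines the transitions. Convolution does not increase the distance. Hence colliding sums are within $8Kb$ of each other.

We also have $|\varphi_Z(\omega)-\varphi_{Z'}(\omega)|\le K\omega^2$ for all $\omega$. By \eqref{eq:fourier},
\[
d(Z+W/k,Z'+W/k)\le\int_0^\infty\frac{\min(8Kb,K\omega^2)}{\omega^2}\,d\omega+2e^{-L^2/2}=O(\delta).\qedhere
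\]
\end{proof}

For the remaining frequencies, put $f_h(x)=\E(x+hW)_+$ and $\psi=f_1-f_2$. Then $f_h(x)-f_{2h}(x)=h\psi(x/h)$ and $0\le f_h(x)-x_+\le h$. With $\mathcal H=\{\delta,2\delta,4\delta,\dots,1/(2k)\}$, telescoping gives
\begin{equation}\label{eq:split}
x_+=f_{1/k}(x)+\sum_{h\in\mathcal H}h\,\psi(x/h)+O(\delta).
\end{equation}
We have $|\psi'|\le1$ and $|\psi(x)|=O(e^{-x^2/8})$. The function $\psi''$ is a difference of two Gaussian densities and is bounded on $|\mathrm{Im}\,x|\le1$. By Cauchy's estimates, on any interval of length one, $\psi$ is within $O(2^{-D})$ of a polynomial of degree $D$.

The next summary discards mass that is spread over many intervals. Mass can be discarded only once, so the main error term does not grow with the number of packets. The weight $e^{\lambda x}$ makes the summary accurate in the upper tail.

\begin{lemma}[High frequencies]\label{lem:high}
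Let $h\in\mathcal H$, and let $\lambda\in[0,1]$ be rational. There is a summary with $e^{O(kL^2)}$ states, each a measure $\mu$, such that a sequence with sum $Z$ leads to a state satisfying, for all $u$,
\[
\Big|\E\,\psi\Big(\frac{Z-u}h\Big)-\int\psi\Big(\frac{x-u}h\Big)\mu(dx)\Big|\le O(1/k)\,\E e^{\lambda(Z-u)}+O(\delta).
\]
\end{lemma}

\begin{proof}
Partition the line into windows $I=[ih,(i+1)h)$. For each window, fix a rational $w_I$ within a factor $4$ of $e^{\lambda x}$ for all $x\in I$. Put $D=30L$, and let $\mu_0$ be the unit mass at zero. On reading the $j$th packet $Y_j$, do the following.
\begin{enumerate}
\item Let $\nu$ be the convolution of $\mu_{j-1}$ with the law of $Y_j$.
\item Let $\tau_j$ be the $(k+1)$st largest of the numbers $w_I\nu(I)$. Scale $\nu$ down on each window so that $w_I\nu(I)$ decreases by $\min(\tau_j,w_I\nu(I))$. Call the removed measure $r_j$. At most $k$ windows retain mass.
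\item In each of these windows, replace the measure by a nonnegative measure on at most $D+1$ of its atoms with the same moments of orders $0,\dots,D$. A basic feasible solution of the moment equations does this.
\item Round all positions and masses down to multiples of $b$. The result is $\mu_j$.
\end{enumerate}
Each $\mu_j$ has mass at most one. Since $Y_j$ is centered, step 1 adds at most one to the second moment. Steps 2 and 3 do not increase it, and step 4 adds at most $b$ to its square root. By induction, $\int x^2d\mu_j\le2j$. All atoms therefore lie within $\sqrt{2K/b}$ of zero, and $\mu_j$ takes $O(kL^2)$ bits.

Put $M_j=\prod_{i\le j}\E e^{\lambda Y_i}$ and $\Phi_j=M_j^{-1}\int e^{\lambda x}d\mu_j$. Step 2 gives $\int e^{\lambda x}dr_j\ge k\tau_j/4$. By Taylor's theorem, step 3 multiplies the integral of $e^{\lambda x}$ by at most $1+O(2^{-D})\le1+1/K$. Step 4 does not increase it. Hence
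\[
0\le\Phi_j\le\Big(1+\frac1K\Big)\Big(\Phi_{j-1}-\frac{k\tau_j}{4M_j}\Big).
\]
Since $\Phi_0=1$ and there are at most $K$ packets,
\begin{equation}\label{eq:budget}
\sum_j\tau_j/M_j\le4e/k .
\end{equation}

Let $F_v(x)=\psi((x-v)/h)$. For every $x\in I$ we have $r_j(I)\le4\tau_je^{-\lambda x}$. The Gaussian decay of $\psi$ and $\lambda h\le1$ then give $\int|F_v|\,dr_j=O(\tau_je^{-\lambda v})$. Steps 3 and 4 change the integral of $F_v$ by $O(2^{-D}+kDb+b/h)=O(\delta/K)$. So, for all $v$,
\begin{equation}\label{eq:onestep}
\Big|\int F_v\,d(\mu_{j-1}*Y_j-\mu_j)\Big|=O(\tau_je^{-\lambda v}+\delta/K),
\end{equation}
where variables stand for their laws in convolutions.

After $n$ packets, the law of $Z$ minus $\mu_n$ equals $\sum_j(\mu_{j-1}*Y_j-\mu_j)*Y_{j+1}*\dots*Y_n$. Apply \eqref{eq:onestep} with $v=u-\sum_{i>j}Y_i$ and take expectations. The total error is $O\big(e^{-\lambda u}M_n\sum_j\tau_j/M_j+\delta\big)$, and \eqref{eq:budget} finishes the proof.
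\end{proof}

We can now combine the three summaries.

\begin{theorem}\label{thm:summary}
There are an absolute constant $c_1$ and a summary with $e^{O(kL^5)}$ states such that colliding sums satisfy
\[
\ell_{Z'}(u+c_1\eps)\le\ell_Z(u)+c_1\delta\qquad\text{for all }u .
\]
\end{theorem}

\begin{proof}
Let $\Lambda$ consist of $0$ and the powers of $(1+1/L)^{-1}$ in $[1/K,1]$, so that $|\Lambda|=O(L^2)$. Run in parallel the summaries of Lemmas~\ref{lem:convex} and~\ref{lem:low}, and that of Lemma~\ref{lem:high} for every $(h,\lambda)\in\mathcal H\times\Lambda$. Also add up the packet variances, each rounded down to a multiple of $1/K$. This takes $O(kL^5)$ bits. The variances of colliding sums differ by at most one. Let $\sigma^2$ be the variance of $Z'$.

\emph{Case 1: $\sigma\le L^2$.} Proposition~\ref{prop:tails}(a) with $\lambda=L^{-2}$ gives $\ell_{Z'}(L^3)=O(L^2e^{-L})=O(\delta)$. By Lemma~\ref{lem:convex},
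\[
\ell_{Z'}(u+\eta L^3)\le\ell_{(1-\eta)Z'}(u)+\eta\,\ell_{Z'}(L^3)\le\ell_Z(u)+O(\delta),
\]
and $\eta L^3=O(\eps)$.

\emph{Case 2: $\sigma>L^2$ and $u>L^{2/3}\sigma$.} Proposition~\ref{prop:tails}(a) with $\lambda=L^{2/3}/\sigma$ gives $\ell_{Z'}(u)\le\sqrt K\,e^{1-L^{4/3}/2}=O(\delta)$.

\emph{Case 3: $\sigma>L^2$ and $x:=u/\sigma\le L^{2/3}$.} We claim that some $\lambda\in\Lambda$ satisfies
\begin{equation}\label{eq:chernoff}
\E e^{\lambda(Z-u)}+\E e^{\lambda(Z'-u)}\le O(L)\,\Prob(Z'>u+1).
\end{equation}
If $x<1$, take $\lambda=0$; the probability is $\Omega(1)$ by Proposition~\ref{prop:tails}(b). Otherwise, choose $\lambda\in\Lambda$ with $x/(1+1/L)\le\lambda\sigma\le x$. Then $|\lambda\sigma-x|\le1$ and $\lambda^3\sigma^2\le1$. Part (a) bounds the left side by $O(e^{-x^2/2})$, and part (b) shows that the probability is $\Omega(e^{-x^2/2}/L)$. This proves \eqref{eq:chernoff}.

Apply \eqref{eq:split} to $Z-u$ and $Z'-u$. Lemma~\ref{lem:low} controls the first term, and Lemma~\ref{lem:high} controls the others. Since $\sum_{h\in\mathcal H}h\le1/k$ and $L/k^2\le\eps$,
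\[
\ell_{Z'}(u)\le\ell_Z(u)+O(\eps)\,\Prob(Z'>u+1)+O(\delta).
\]
When $c_1\eps\le1$, we have $\ell_{Z'}(u+c_1\eps)\le\ell_{Z'}(u)-c_1\eps\,\Prob(Z'>u+1)$. A large enough $c_1$ cancels the middle term.
\end{proof}

\section{Bellman Operator Construction}\label{sec:bellman}

In this section, we use Theorem~\ref{thm:summary} to solve \eqref{eq:problem} for a known model. The number of time steps may far exceed $K$. We deal with this by sampling the steps of small variance, and by using only three moments once the total variance is large.

Let $T=\lceil H\rceil\lceil\log_2(H/\eps)\rceil$, so that $\gamma^TH\le\eps$. Consider a step $e=(t,s,a,s')$ with $t<T$ and team cost $c$. Let $m_e$ be $\gamma^t\E c$ rounded down to a multiple of $\delta/T$. Let $X_e$ be $\gamma^t(c-\E c)$ rounded at random, without bias, to a neighboring multiple of $\delta/T$. If its variance is below $\delta^2/T$, replace $X_e$ by zero. Then $X_e$ is centered and $|X_e|\le1$. Write $v_e=\E X_e^2$. Along a trajectory $e_0,\dots,e_{T-1}$,
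\begin{equation}\label{eq:round}
C=\sum_tm_{e_t}+Z+E_1+E_2,\qquad Z=\sum_tX_{e_t},\quad|E_1|\le3\eps,\quad\E|E_2|\le\delta .
\end{equation}
Here $E_1$ comes from truncation and rounding, and $E_2$ is the sum of the variables replaced by zero.

For $v_e>0$, put $r_e=\lceil\delta^6/v_e\rceil\le T+1$. The packet of $e$ is the sum of $r_e$ independent copies of $X_e$. Its variance lies in $[\delta^6,1]$. These packets form $\cP$.

The memory $x$ of the controller consists of the summary in Theorem~\ref{thm:summary} and three counters. The counters add up $m_e$, $v_e$ and $\E X_e^3$, with the last two rounded down to multiples of $1/T$ at each step. Call a step \emph{active} if $v_e>0$ and the variance counter was below $\delta^{-2}$ before it. After an active step, the controller tosses a coin $B\sim\mathrm{Bernoulli}(1/r_e)$. If $B=1$, the packet is \emph{drawn}. The summary reads the first $K$ packets drawn. The memory has $O(\log H+kL^5)$ bits.

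The \emph{record} consists of all states, actions, coins and random choices of the policy up to time $T$. Given the record, let $Z_{\rm act}$ be the sum of $X_{e_t}$ over the active steps, and let $\widetilde Z$ be the sum of the packets read. Distances between these variables refer to their conditional laws.

\begin{lemma}[Sampling]\label{lem:sample}
For every policy based on states, actions and past coins, $\E\,d(Z_{\rm act},\widetilde Z)=O(\delta)$.
\end{lemma}

\begin{proof}
The active steps have total variance at most $\delta^{-2}+2\le2\delta^{-2}$. Let $Z_{\rm all}$ be the sum of all packets drawn, and fix $0\le\omega\le1/\delta$. Steps with $r_e=1$ contribute the same factor to $\varphi_{Z_{\rm act}}$ and $\varphi_{Z_{\rm all}}$. For the other steps $v_e<\delta^6$, so $|\log\varphi_{X_e}(\omega)|\le v_e\omega^2$. The exponential is $1$-Lipschitz on the left half-plane. Therefore
\[
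|\varphi_{Z_{\rm act}}(\omega)-\varphi_{Z_{\rm all}}(\omega)|\le\Big|\sum_{t\text{ active},\ r_{e_t}>1}(r_{e_t}B_t-1)\log\varphi_{X_{e_t}}(\omega)\Big| .
\]
The summands are martingale differences. Since $(r_e-1)v_e\le\delta^6$, the right side has second moment at most $2\delta^4\omega^4$. Use this in \eqref{eq:fourier} for $\omega\le1/\delta$, and use the bound $2$ for larger $\omega$. We obtain $\E\,d(Z_{\rm act},Z_{\rm all})=O(\delta)$.

Let $U$ be the total variance of the packets drawn. Then $\E U\le2\delta^{-2}$. More than $K$ packets are drawn only if $U>K\delta^6$, which has probability at most $2\delta^4$. On this event $d(Z_{\rm all},\widetilde Z)\le\sqrt U$, and off it the distance is zero. The Cauchy--Schwarz inequality gives $\E\,d(Z_{\rm all},\widetilde Z)\le2\delta$.
\end{proof}

\begin{lemma}[Large variance]\label{lem:large}
Let $Z,Z'$ be admissible with variances at least $\delta^{-2}$. If their variances differ by at most one, and so do their third moments, then $d(Z,Z')=O(\delta)$.
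\end{lemma}

\begin{proof}
Let $\sigma^2$ be the variance of $Z$, and let $\omega_0$ be a small absolute constant. For $0\le\omega\le\omega_0$, expanding each factor gives
\[
\log\varphi_Z(\omega)=-\sigma^2\omega^2/2-i\omega^3\E Z^3/6+O(\sigma^2\omega^4),
\]
and likewise for $Z'$. Hence $|\varphi_Z-\varphi_{Z'}|\le O(\omega^2+\sigma^2\omega^4)e^{-\sigma^2\omega^2/8}$. This range contributes $O(1/\sigma)$ to \eqref{eq:fourier}. By Lemma~\ref{lem:esseen}, $|\varphi_Z|+|\varphi_{Z'}|$ has integral $O(1/\sigma)$ on each unit interval. So $\omega\ge\omega_0$ also contributes $O(1/\sigma)$.
\end{proof}

By a forward search, fix one record leading to each reachable terminal memory value $x$. Let $m_x$ be the first counter. If the variance counter is at least $\delta^{-2}$, let $R_x$ have the law of $Z$ given that record. Otherwise, let it have the law of $\widetilde Z$. For a threshold $z$, define $Q_T^z(s,x,a)=\ell_{R_x}(z-m_x)$ and $Q_t^z=\mathbf T_t[Q_{t+1}^z]$, where
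\begin{equation}\label{eq:bellman}
\mathbf T_t[Q](s,x,a)=\sum_{s'}P(s'|s,a)\,\E_B\Big[\min_{a'}Q(s',x',a')\Big].
\end{equation}
Here $x'$ is the memory after the step $(t,s,a,s')$ and the coin $B$. This operator gives our main upper bound.

\begin{theorem}\label{thm:plan}
Let $\eps,y\in(0,1]$ and $\Gamma=\eps^{-1/2}\log^6\frac2{\eps y}$. Given $\cM$, a deterministic algorithm computes, in time $\mathrm{poly}(|\cM|,H)\,e^{O(\Gamma)}$, a number $\widehat V$ with $|\widehat V-V^*|\le\eps$ and an $\eps$-optimal randomized controller with $O(\log H+\Gamma)$ bits.
\end{theorem}

\begin{proof}
It suffices to obtain error $O(\eps)$ for small $\eps$, and then to divide $\eps$ by a constant. A policy that sees the coins is a randomized member of $\Pi$, and any member of $\Pi$ may ignore them. So allowing access to the coins does not change $V^*$.

Condition on a record with terminal memory $x$. If the variance counter is at least $\delta^{-2}$, then $d(Z,R_x)=O(\delta)$ by Lemma~\ref{lem:large}. Otherwise $Z=Z_{\rm act}$, and $\widetilde Z$ collides with $R_x$, so Theorem~\ref{thm:summary} applies to them in both directions. Average over records, and use Lemma~\ref{lem:sample} and \eqref{eq:round}. With $J^\pi(z)=\E^\pi\ell_{R_x}(z-m_x)$, we obtain an absolute constant $c_2$ such that, for all $\pi$ and $z$,
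\begin{equation}\label{eq:key}
\E^\pi(C-z-c_2\eps)_+\le J^\pi(z)+c_2\delta,\qquad J^\pi(z+c_2\eps)\le\E^\pi(C-z)_++c_2\delta .
\end{equation}

The pair $(s_t,x_t)$ is a fully observed controlled Markov chain. Hence $\min_\pi J^\pi(z)=\min_aQ_0^z(s_0,x_0,a)$, and the greedy policy attains this minimum. Set
\[
\widehat V=\min_{z\in\eps\mathbb Z\cap[0,H+1]}\Big\{z+\frac1y\min_aQ_0^z(s_0,x_0,a)\Big\}.
\]
Let $\widehat\pi$ be greedy for a minimizing $z$, and let it take a fixed action from time $T$ on. Since $\delta/y\le\eps$, \eqref{eq:cvar} and the first inequality in \eqref{eq:key} give $V^{\widehat\pi}\le\widehat V+O(\eps)$.

For any $\pi$, \eqref{eq:cvar} has a minimizer $z\in[0,H]$. Round $z+c_2\eps$ up to the grid. Since $J^\pi$ is nonincreasing, the second inequality gives $\widehat V\le V^\pi+O(\eps)$. Therefore
\[
V^*\le V^{\widehat\pi}\le\widehat V+O(\eps)\le V^*+O(\eps).
\]

There are at most $T|\cS|^2|\cA|$ packets, each on $O(T^2/\delta)$ grid points. The probabilities of all the laws $R_x$ have a common denominator whose length is polynomial in $|\cM|$, $T$ and $1/\delta$. So the summary, the forward search and \eqref{eq:bellman} take time polynomial in these quantities and $e^{kL^5}$. Finally, $kL^5=O(\Gamma)$.
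\end{proof}

\section{The Distributed Learning Algorithm}\label{sec:algo}

We now let the model be unknown. As in \cite{kar,maruf}, the agents observe a training trajectory that almost surely visits every state-action pair infinitely often. The true cost laws need not have finite support.

There are two difficulties. The law of the team cost is not determined by the laws of the local costs, so the agents add up their costs sample by sample. Also, the learned policy depends on the data and on long histories, so we need an error bound that is uniform over $\Pi$. Algorithm~\ref{alg} communicates only during training, and its output is run without access to costs.

\begin{algorithm}[ht]
\caption{Distributed CVaR learning with hidden costs}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $y,\eps,\gamma,\cS,\cA,s_0,N$, a sample size $n$, and a rooted spanning tree of the graph.
\For{each of the first $n$ visits to each pair $(s,a)$}
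\State Every agent rounds its cost down to a multiple of $1/\lceil5H/\eps\rceil$.
\State The rounded costs are added up along the tree, and the root broadcasts the total.
\State Every agent records the next state and the average rounded cost.
\EndFor
\State Every agent forms the empirical model and applies Theorem~\ref{thm:plan} with accuracy $\eps/5$.
\State \textbf{Output}: the value $\widehat V$ and the controller $\widehat\pi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learn}
Let $\eps,y,\beta\in(0,1]$. For some
\[
n=O\Big(\frac{H^4\,\big(|\cS|+\log(|\cS||\cA|/\beta)\big)}{y^2\eps^2}\Big),
\]
all agents in Algorithm~\ref{alg} return the same pair $(\widehat V,\widehat\pi)$. With probability at least $1-\beta$, $|\widehat V-V^*|\le\eps$ and $\widehat\pi$ is $\eps$-optimal. Each link carries $O(\log(2NH/\eps))$ bits per sample.
\end{theorem}

\begin{proof}
The agents run the same deterministic algorithm on the same data. Each message encodes an integer of size $O(NH/\eps)$. Rounding changes $C$, and hence every $V^\pi$, by at most $\eps/5$. It remains to compare the rounded model with the empirical one.

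For each $(s,a)$, the $n$ recorded pairs $(s',c)$ are independent and identically distributed. Consider the subsets of $\cS\times[0,1]$ whose section at each $s'$ is upward closed. This class cannot shatter two points with the same $s'$, so its VC dimension is at most $|\cS|$. For a class of VC dimension $v$, empirical probabilities have uniform error $O(\sqrt{(v+\log(1/\beta'))/n})$ with probability at least $1-\beta'$ \cite{blm}. By a union bound, with probability at least $1-\beta$ the error is at most $\alpha:=\eps y/(5H^2)$ for all these sets and all $(s,a)$.

Fix $\pi\in\Pi$ and $z$, and change from one model to the other one time step at a time. At step $t$, condition on the past, including its costs and $a_t$. Let $F(s',c)$ be the expectation of $(C-z)_+$ when this step has outcome $(s',c)$. The policy does not see $c$, so $F$ is nondecreasing in $c$. Its range lies in an interval of length $\gamma^tH$. Integrating over its level sets shows that the change at step $t$ is at most $\gamma^tH\alpha$.

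The total change in $\E^\pi(C-z)_+$ is thus at most $H^2\alpha$. By \eqref{eq:cvar}, the empirical and true values of every policy differ by at most $2\eps/5$. Theorem~\ref{thm:plan} adds an error of $\eps/5$, which proves both bounds.
\end{proof}

Run the algorithm with $\eps=\beta=2^{-j}$ for $j=1,2,\dots$. By the Borel--Cantelli lemma, the common value $\widehat V$ and the true risk $V^{\widehat\pi}$ then converge to $V^*$ almost surely.

\section{Lower Bounds}\label{sec:lower}

This section shows that the power $\eps^{-1/2}$ cannot be improved. We build costs for which CVaR measures the Hamming distance between two strings. All agents receive the same cost, and its law depends only on $(s,a)$. The bounds therefore hold for every $N$ and every graph.

Fix $y\in(0,1)$ and put $w=\min\{1,(1-y)/y\}$. There are $n$ \emph{slots}. Set
\[
\Delta=\frac1{50n},\qquad p=\frac1{2n},\qquad u_i=\frac12-5i\Delta\quad(1\le i\le n).
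\]
Let $U$ equal $2\Delta$ with probability $1/3$ and $-\Delta$ otherwise, so that $\E U=0$. A \emph{write} of a bit $\xi\in\{\pm1\}$ to slot $i$ is a step whose discounted cost is zero with probability $1-p$. With probability $p$ the write \emph{fires}, and its discounted cost is
\[
u_i+\xi U\quad\text{for a left write},\qquad1-u_i-\xi U\quad\text{for a right write}.
\]
Every write uses fresh randomness.

A \emph{comparison model} starts with a random transition. With probability $wy=\min(y,1-y)$ it enters a main branch. There every slot $i$ receives exactly one left write $\xi_i$ and one right write $\xi_i'$, and there are no other costs. Otherwise it enters a branch with two steps of discounted cost $1/2$ each.

Both branches reach a cost-free absorbing state within $T_0=O(n)$ steps, and every other state determines the time. We take $\gamma=1-1/(4T_0)$, so that $H=O(n)$ and $\gamma^t\ge3/4$ for $t\le T_0$. Discounted costs are at most $0.64$, so the undiscounted costs lie in $[0,1]$.

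\begin{lemma}\label{lem:gadget}
There are rationals $A_n$ and $\kappa_n\ge1/(2500n^3)$, computable in time polynomial in $n$, such that in every comparison model and for every $\pi\in\Pi$,
\[
V^\pi=1+w\Big(A_n+\kappa_n\,\E^\pi\big[\#\{i:\xi_i\ne\xi_i'\}\mid\text{main branch}\big]\Big).
\]
\end{lemma}

\begin{proof}
We have $\Prob(C>1)\le wy\le y\le1-wy\le\Prob(C\ge1)$. So $z=1$ is a minimizer in \eqref{eq:cvar}, and $V^\pi=1+w\,\E^\pi[(C-1)_+\mid\text{main branch}]$. The policy sees no costs, so the bits are independent of the randomness in the writes. Fix the bits and the set of writes that fire.

If at most one write fires, then $C\le0.64$. If at least three fire, then $C\ge3\cdot0.36>1$. If exactly two fire and they belong to different slots, then the mean of $C$ is at distance at least $5\Delta$ from $1$, while $C$ is within $4\Delta$ of its mean. In these cases $(C-1)_+$ is affine on the support of $C$. Since $\E U=0$, its expectation does not depend on the bits.

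In the remaining case exactly the two writes of one slot $i$ fire. This has probability $p^2(1-p)^{2n-2}$ for each $i$. Then $C-1=\xi_iU-\xi_i'U'$ for an independent copy $U'$ of $U$. The expected positive part is $\frac12\E|U-U'|=6\Delta/9$ if the bits agree, and $\frac12\E|U+U'|=8\Delta/9$ if they differ. The formula follows with
\[
\kappa_n=\frac{2\Delta}9\,p^2(1-p)^{2n-2}\ge\frac1{900e\,n^3}.
\]
The number $A_n$ is the expectation of $(C-1)_+$ in the main branch when all bits equal one. All discounted costs there are multiples of $\Delta$, so $A_n$ can be computed by convolution.
\end{proof}

We use two known results from complexity theory. In the first, the variables of a 3-CNF formula are set in a fixed order. Each is set either by a fair coin or by a player who sees the earlier values, as in \cite{games}. Let $\mathrm{OPT}$ be the least expected number of violated clauses that the player can achieve.

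\begin{prop}\label{prop:hard}
\begin{enumerate}
\item[(a)] It is PSPACE-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge1/2$.
\item[(b)] There are $\alpha,c_3>0$ and a polynomial-time map from 3-CNF formulas with $q$ clauses to 3-CNF formulas with $O(q\log^{c_3}q)$ clauses with the following properties. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment violates at least an $\alpha$ fraction of the new clauses \cite{dinur}.
\end{enumerate}
\end{prop}

Part (a) restates the fact that PSPACE has public-coin interactive proofs with perfect completeness \cite{shamir,fgmsz}. One encodes the verifier's final test in 3-CNF and lets the player set the auxiliary variables last. We also use that ETH rules out time $2^{o(q)}$ for 3-SAT with $q$ clauses \cite{ipz}.

\begin{theorem}\label{thm:lower}
Fix a rational $y\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $n=\lfloor\sqrt{w/\eps}/100\rfloor\ge1$. There is a model with $O(n)$ states, two actions and $H=O(n)$ in which every $\eps$-optimal controller, randomized or not, has at least $n/6$ bits.
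\item[(b)] Approximating $V^*$ within $\eps$ is PSPACE-hard, even when $H$ and $1/\eps$ are polynomial in $|\cS|$.
\item[(c)] Under ETH, no deterministic algorithm approximates $V^*$ within $\eps$ in time
\[
\mathrm{poly}(|\cM|,H)\,\exp\Big(O\big(\eps^{-1/2}/\log^{c_3+1}(2/\eps)\big)\Big).
\]
This holds even when every transition after the first is deterministic.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In the main branch, the process visits states $(i,\xi_i)$ for $i=1,\dots,n$, with independent uniform bits, and makes the corresponding left writes. All paths then merge into one state. The next $n$ actions are the bits of the right writes.

A policy that remembers the history makes no mismatch. By Lemma~\ref{lem:gadget}, an $\eps$-optimal controller makes at most $\eps/(w\kappa_n)\le n/4$ mismatches in expectation. Within the main branch, $\xi$ and $\xi'$ are conditionally independent given the memory at the merging state. Let the memory have $m$ bits, and let $h_2$ be the binary entropy. Data processing, Fano's inequality and concavity of $h_2$ give
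\[
m\ge I(\xi;\xi')\ge\sum_i\big(1-h_2(\Prob(\xi_i\ne\xi_i'))\big)\ge n\big(1-h_2(1/4)\big)\ge n/6 .
\]

(b) Take a formula with three literal occurrences per clause, and delete unused variables. Give each occurrence its own slot. The main branch first goes through the variables in order. Each value is set by an action or by a fair transition, as appropriate. It is held in the state while it is written on the left of all slots of that variable.

The branch then goes through the clauses. For each clause, the action selects one of the seven triples of slot values that make some literal true. The triple is held in the state while it is written on the right of the three slots. This is a comparison model with $O(n)$ states and seven actions.

Given the left bits, the least number of mismatches in the slots of a clause is zero if the clause is satisfied, and one otherwise. A policy in $\Pi$ knows the left bits and can attain this number. Lemma~\ref{lem:gadget} therefore gives
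\begin{equation}\label{eq:opt}
V^*=1+w(A_n+\kappa_n\,\mathrm{OPT}).
\end{equation}
Accuracy $\eps=w/(12500n^3)$ separates the two cases of Proposition~\ref{prop:hard}(a).

(c) Apply Proposition~\ref{prop:hard}(b) to a formula with $q$ clauses. Use the construction in (b), with every variable set by the player. Then $n=O(q\log^{c_3}q)$, and $\mathrm{OPT}$ is either zero or at least $\alpha n/3$. By \eqref{eq:opt}, accuracy $\eps=\alpha w/(20000n^2)$ decides satisfiability. For fixed $y$, the stated running time would be $\mathrm{poly}(n)\exp(O(n/\log^{c_3+1}n))=2^{o(q)}$, contrary to ETH.
\end{proof}

By part (a), no augmentation of the state by a risk level, a budget, or any fixed number of quantities stored to polynomial precision can be $\eps$-optimal in general. The restriction $y<1$ is necessary, since at $y=1$ a memoryless policy is optimal.

\section{Conclusion}\label{sec:conclusion}

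We studied the risk-aware problem of \cite{maruf} with bounded random costs, which the remote controller cannot see. For a fixed risk level below one, the worst-case memory needed for additive accuracy $\eps$ is $\eps^{-1/2}$ bits, up to logarithmic factors and an additive $O(\log H)$. Under ETH, the same power governs the exponent of the planning time. Agents on a connected graph can learn a controller that attains these bounds.

We have not optimized the logarithmic factors, or the sample and communication bounds of Theorem~\ref{thm:learn}. Our controller uses random coins, and we do not know whether a deterministic controller attains the same memory bound. It would also be useful to know which restricted families of cost laws allow planning in time polynomial in $1/\eps$.

\end{document}
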